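# The Cost of Keeping Pace with the Fastest Member of a Finite Family of Nonexpansive Mappings: Parallel Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $N$ nonexpansive mappings of an infinite-dimensional real Hilbert space have a common fixed point $p$, and that one unknown member multiplies every distance to $p$ by at most $1-1/\kappa$, where $\kappa\ge2$ is given. We consider deterministic methods that make $P\le N$ evaluations per round, all other computation being free. We prove that the optimal worst-case number of rounds for reducing the error by a factor $\varepsilon\le1/2$ is, up to absolute constants,
$$N/P+\kappa\sqrt{N/P}+\kappa\log(1/\varepsilon).$$
If the unknown member is a $(1-1/\kappa)$-contraction, the square root is replaced by a logarithm, and the bound is again optimal. The lower bounds hold under Condition (A) of Suantai, Kankam, Yambangwai and Cholamjiak. We also show that their parallel algorithm, with the identity as viscosity mapping as in their linear experiments, can need order $\kappa^2\log(1/\varepsilon)$ iterations for two mappings of the plane.

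**Keywords:** parallel algorithm; nonexpansive mappings; linear convergence; oracle complexity; lower bounds

**MSC:** 47H09; 47J26; 65Y20

## 1. Introduction

Throughout, $H$ is a real Hilbert space. For $q\in(0,1)$, we call a mapping $T:H\to H$:

(1) *nonexpansive* if it is $1$-Lipschitz;

(2) a *$q$-contraction* if it is $q$-Lipschitz;

(3) a *$q$-quasi-contraction at $p$* if $\|Tx-p\|\le q\|x-p\|$ for every $x$.

Property (3) is the usual Q-linear convergence of the iteration of $T$. It is equivalent to (2) for affine mappings fixing $p$, but is weaker in general.

One equation can often be written as a fixed point problem in many ways, and it is rarely known which way is fastest. Suantai et al. [1] use all the resulting mappings $T_1,\dots,T_N$ at once. They combine the viscosity method of Moudafi [2] with inertia and with the farthest-point selection of Anh and Hieu [3]:
$$v_n=u_n+\theta_n(u_n-u_{n-1}),\qquad s_{n,i}=\alpha_nf(v_n)+\beta_nv_n+\gamma_nT_iv_n+\zeta_nT_i^2v_n,\tag{1}$$
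where $\zeta_n=1-\alpha_n-\beta_n-\gamma_n$ and $u_{n+1}$ is the point $s_{n,i}$ farthest from $v_n$. Their convergence theorem assumes *Condition (A)*: if $(z_n)$ is bounded and $\|z_n-T_{i_n}z_n\|\to0$ for some indices $i_n$, then $\|z_n-T_iz_n\|\to0$ for every $i$. The theorem gives no rate. In their experiments with the Jacobi, Gauss–Seidel and SOR mappings, however, the parallel method takes as many iterations as its fastest component. We ask how far any method can turn this observation into a guarantee.

For one contraction with $q=1-1/\kappa$, the optimal cost has order $\kappa\log(1/\varepsilon)$; see [4,5], and [6] for oracles with derivatives. Convergence of farthest-point methods for general families is studied in [7]. Methods that combine or select solvers include multipreconditioned conjugate gradients [8], multidimensional backtracking [9], and the learning of SOR parameters over a sequence of systems [10]. These compare candidates through an objective function or through completed solves. A general nonexpansive family offers no objective function, and the error cannot be observed. Trying every member at every stage multiplies the cost by $N/P$. We know of no earlier sharp bound for this problem.

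In this work, we determine the optimal deterministic cost up to absolute constants. The price of not knowing the fast member is additive, and independent of the accuracy. It has order $N/P+\kappa\sqrt{N/P}$ for a quasi-contraction and $N/P+\kappa\log(N/P)$ for a contraction. Our lower bounds use the resisting-oracle principle of Nemirovsky and Yudin [4]. Our second algorithm projects onto accumulated half-spaces, as in Haugazeau-type methods [11].

## 2. Preliminaries

Fix integers $1\le P\le N$ and numbers $\kappa\ge2$ and $0<\varepsilon\le1/2$. Put
$$M=N/P,\qquad q=1-1/\kappa,\qquad L=\log(1/\varepsilon).$$
All constants implied by $O(\cdot)$, $\gtrsim$ and $\asymp$ are absolute. We write $\Pi_K$ for the projection onto a nonempty closed convex set $K$.

Let $\mathcal Q$ be the class of families $(T_i)_{i=1}^N$ of nonexpansive self-mappings of $H$ that have a common fixed point $p$, and in which some member $T_{j_*}$ is a $q$-quasi-contraction at $p$. Let $\mathcal C\subset\mathcal Q$ be the subclass in which $T_{j_*}$ is a $q$-contraction. The point $p$ is unique. Until Section 3.3, the family belongs to $\mathcal Q$.

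**Lemma 1.** *Let $\ell\ge1$ be an integer, $Q_j=(I+T_j^\ell)/2$ and $\delta=\ell/(2(\kappa+\ell))$. For all $x$ and $j$,*
$$\|Q_jx-p\|^2\le\|x-p\|^2-\|x-Q_jx\|^2,\tag{2}$$
$$\|Q_{j_*}x-p\|\le(1-\delta)\|x-p\|,\qquad\|x-Q_{j_*}x\|\ge\delta\|x-p\|.\tag{3}$$

**Proof.** The parallelogram law gives (2). The estimate $q^\ell\le(1+1/\kappa)^{-\ell}\le\kappa/(\kappa+\ell)$ and the triangle inequality give (3). □

**Lemma 2.** *Let $j_*\in S\subset\{1,\dots,N\}$. Let $x^+$ be farthest from $x$ among the points $(x+T_j^{\lceil\kappa\rceil}x)/2$, $j\in S$. Then $\|x^+-p\|\le e^{-1/32}\|x-p\|$.*

**Proof.** Here $\delta\ge1/4$, so $\|x-x^+\|\ge\|x-p\|/4$. By (2), $\|x^+-p\|^2\le\frac{15}{16}\|x-p\|^2$. □

We call $x\mapsto x^+$ a *farthest step* with $S$. It takes $O(\kappa)$ rounds of $P$ evaluations when $|S|\le2P$.

For each index set $J$ with $|J|\ge P$, fix a partition into $g=\lceil|J|/P\rceil$ groups $G_1,\dots,G_g$ of size at most $P$. Note that $|J|\ge Pg/2$. A *sweep* of mappings $(Q_j)_{j\in J}$ from $z_0$ is the sequence
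$$z_k=z_{k-1}+\frac1P\sum_{j\in G_k}(Q_jz_{k-1}-z_{k-1}),\qquad k=1,\dots,g.$$
Convexity of the squared norm gives the following fact.

**Lemma 3.** *If $\|Q_jz_{k-1}-y\|^2\le(1-\eta_j)\|z_{k-1}-y\|^2$ for all $j\in G_k$, then*
$$\|z_k-y\|^2\le\Big(1-\frac1P\sum_{j\in G_k}\eta_j\Big)\|z_{k-1}-y\|^2.$$

**Lemma 4** (Kirszbraun–Valentine; see [12]). *A nonexpansive mapping from a subset of $H$ into $H$ extends to a nonexpansive mapping of $H$.*

## 3. Main Results

**Definition 1.** A *method* is a deterministic procedure that knows $N,P,\kappa,\varepsilon$ and a starting point $x_0$. In each round it chooses at most $P$ pairs $(i,x)$, using all earlier answers, and receives the values $T_ix$. For a class $\mathcal F$, let $n(\mathcal F)$ be the least number of rounds in which some method returns a point $\hat x$ with $\|\hat x-p\|\le\varepsilon\|x_0-p\|$, for every family in $\mathcal F$ and every $x_0$.

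**Theorem 1.** *If $H$ is infinite-dimensional, then*
$$n(\mathcal Q)\asymp M+\kappa\sqrt M+\kappa L.$$

**Theorem 2.** *If $H$ is infinite-dimensional, then*
$$n(\mathcal C)\asymp M+\kappa\log M+\kappa L.$$

Both upper bounds hold in every Hilbert space and do not use Condition (A). Both lower bounds hold for families satisfying Condition (A). In Theorem 2, the lower bound holds even when all the mappings are affine contractions.

### 3.1. The Upper Bound for Quasi-Contractions

The algorithm keeps a set $S$ of candidates for $j_*$. Each phase either converges at the rate of the fast member, up to a constant in the exponent, or removes half of $S$.

**Algorithm 1.** Set $a=x_0$ and $S=\{1,\dots,N\}$. Repeat the following phase.

**Step 1.** If $|S|\le2P$, replace $a$ by one farthest step with $S$ and end the phase. Otherwise, put $m=|S|$, $g=\lceil m/P\rceil$ and $\ell=\lceil\kappa/\sqrt g\rceil$, and define $Q_j$ and $\delta$ as in Lemma 1.

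**Step 2.** Sweep $(Q_j)_{j\in S}$ from $a$ to a point $b$. Let $u_j$ be the point at which $Q_j$ was evaluated. Sweep again from $b$ to a point $c$. Let $r_j'$ be the residual $\|x-Q_jx\|$ observed in this second sweep, and put $\sigma^2=P^{-1}\sum_jr_j'^2$. If $\sigma=0$, return $b$.

**Step 3.** Set $y=c$ and visit the groups in order. In group $G_k$, evaluate $Q_jy$ for all $j\in G_k$. If the farthest of these points is more than $\delta\sigma/100$ from $y$, move $y$ there and repeat with the same group. Otherwise, go to the next group. Interrupt Step 3 as soon as the squared lengths of its moves add up to more than $64\sigma^2$.

**Step 4.** If Step 3 was interrupted, keep only those $j\in S$ with $r_j'^2\ge4\sigma^2/g$. Otherwise, keep only those $j\in S$ for which some $z$ satisfies
$$\|z-y\|\le\sigma/100,\qquad\|Q_ju_j-z\|\le(1-\delta)\|u_j-z\|.\tag{4}$$
Set $a=y$.

When the allotted rounds are used up, return the current $a$.

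**Lemma 5.** *Suppose that $j_*\in S$ and $|S|>2P$. The phase takes $O(g\ell)$ rounds. If it returns $b$, then $b=p$. Otherwise, it keeps $j_*$ and does not increase the error. Moreover, it either keeps at most $m/2$ indices or multiplies the error by at most $e^{-g\delta/32}$.*

**Proof.** The definition of $\ell$ gives
$$\delta^{-2}\le16g,\qquad\ell\le5\kappa\delta.\tag{5}$$
Step 3 makes $O(\delta^{-2})=O(g)$ moves, so the phase takes $O(g\ell)$ rounds. By (2) and Lemma 3, no move increases the distance to $p$, and $\sigma\le\|b-p\|$. If $\sigma=0$, then $Q_{j_*}b=b$, so $b=p$. Assume now that $\sigma>0$.

**Case 1.** Step 3 is interrupted. Then (2) gives $\|c-p\|^2>64\sigma^2$. By (3) and (5),
$$r_{j_*}'^2\ge\delta^2\|c-p\|^2\ge4\sigma^2/g.$$
Thus $j_*$ is kept. Since $\sum_jr_j'^2=P\sigma^2$, at most $Pg/4\le m/2$ indices are kept.

**Case 2.** Step 3 is completed. When it leaves the group containing $j_*$, (3) gives $\|y-p\|\le\sigma/100$. Later moves preserve this inequality. Hence $j_*$ passes test (4) with $z=p$.

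For $j\in S$, put
$$D_j=\|u_j-p\|\ge\sigma,\qquad r_j=\|u_j-Q_ju_j\|,\qquad\eta_j=1-\|Q_ju_j-p\|^2/D_j^2.$$
Let $d_k$ be the distance to $p$ after $k$ steps of the first sweep. By (2) and Lemma 3,
$$\frac1P\sum_{j\in S}\frac{r_j^2}{D_j^4}\le\sum_{k=1}^g\frac{d_{k-1}^2-d_k^2}{d_{k-1}^4}\le\sum_{k=1}^g\Big(\frac1{d_k^2}-\frac1{d_{k-1}^2}\Big)\le\frac1{\sigma^2}.\tag{6}$$
Suppose that $j$ passes (4) with the point $z$. Then $\|z-p\|\le\sigma/50\le D_j/50$, and therefore
$$\begin{aligned}0.96\,\delta D_j^2\le\delta\|u_j-z\|^2&\le\|u_j-z\|^2-\|Q_ju_j-z\|^2\\&=\eta_jD_j^2+2\langle u_j-Q_ju_j,p-z\rangle\le\eta_jD_j^2+\frac{\sigma r_j}{25}.\end{aligned}$$
If also $\eta_j<\delta/2$, it follows that $\sigma^2r_j^2/D_j^4>(11.5\,\delta)^2>8/g$. By (6), this happens for at most $Pg/8\le m/4$ indices.

Consequently, if more than $m/2$ indices are kept, at least $m/4$ of them have $\eta_j\ge\delta/2$. Lemma 3 then gives
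$$\|y-p\|^2\le\|b-p\|^2\le e^{-m\delta/(8P)}\|a-p\|^2\le e^{-g\delta/16}\|a-p\|^2.\qquad\square$$

**Proof of the upper bound in Theorem 1.** A phase covered by Lemma 5 takes $O(g+\kappa\sqrt g)$ rounds, where $g\le2|S|/P$. By summing a geometric series, we see that all phases that halve $S$, together with one unfinished phase, take $O(M+\kappa\sqrt M)$ rounds.

Every other phase of $\tau$ rounds multiplies the error by at most $e^{-c_0\tau/\kappa}$, for an absolute constant $c_0>0$. For $|S|\le2P$ this is Lemma 2. For $|S|>2P$ it follows from Lemma 5, since $\tau=O(g\ell)=O(\kappa g\delta)$ by (5). Hence $O(\kappa L)$ further rounds suffice. □

### 3.2. The Upper Bound for Contractions

Now let the family belong to $\mathcal C$. Put $F_i=(I+T_i)/2$ and $\mu=1/(2\kappa)$, so that $F_{j_*}$ is a $(1-\mu)$-contraction. Every evaluation is stored as a *record* $(i,x,F_ix)$. The records determine two sets:

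- $K$ consists of the points $y$ with $\langle x-F_ix,\,y-F_ix\rangle\le0$ for every record.
- $S$ consists of the indices $i$ with $\|F_ix-F_ix'\|\le(1-\mu)\|x-x'\|$ for every two records of $i$.

Both sets shrink with time. The set $K$ is closed and convex and contains $p$ by (2), while $S$ contains $j_*$. A recorded step does not increase the distance to any point of $K$. Hence, if $b'$ is obtained from $b$ by recorded steps or sweeps, then
$$\operatorname{dist}(b,K)\ge\|b-b'\|/2.\tag{7}$$

We use three operations.

**Probe at $b$.** Iterate each $F_i$ separately $\ell=\lceil\kappa/M\rceil$ times from $b$. This takes $O(\kappa+M)$ rounds. Since $(1-\mu)^\ell\le2\kappa/(2\kappa+\ell)$, applying (7) to $b'=F_{j_*}^\ell b$ gives
$$\frac{\|b-p\|}{6M}\le\operatorname{dist}(b,K)\le\|b-p\|.\tag{8}$$

**Run $(J,a,b)$.** Here $J\supset S$ and $g=\lceil|J|/P\rceil$. Make $r=\lceil\kappa/g\rceil$ consecutive sweeps of $(F_j)_{j\in J}$, starting at $a$ and ending at $b$. This takes $rg\le\kappa+g$ rounds. The *value* of the run is
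$$B=\kappa\|a-b\|/r\le g\|a-b\|.$$

**Purge of a run $(J,a,b)$.** Put $y=\Pi_Kb$. Call a record $(i,x,z)$ of the run *slow* if
$$\|z-y\|^2>(1-\mu/4)\|x-y\|^2.$$
While at least $P$ indices of $S$ have a slow record, do the following. Choose $P$ such indices, each with one slow record $(i,x,z)$. In one round, evaluate each chosen $F_i$ at its midpoint $(x+y)/2$. Then update $K$, $S$ and $y$.

**Lemma 6.** *Suppose that $D_0=\operatorname{dist}(b,K)>0$ at the start of a purge. Then the purge terminates. Let $D_1\ge D_0$ be this distance at the end. Apart from rounds that remove at least $P$ indices from $S$, the purge takes at most $9\kappa\log(D_1/D_0)$ rounds. If $|S|>2P$ at the end, then*
$$D_1|S|\le32PB.\tag{9}$$

**Proof.** Consider a round after which some chosen index $i$ is still in $S$. Let $(i,x,z)$ be its slow record, and put
$$v=x-y,\qquad w=(x+y)/2,\qquad\xi=x-z,\qquad\xi'=w-F_iw.$$
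Since $y\in K$, we have $\|\xi\|^2\le\langle\xi,v\rangle$. Slowness then gives
$$\langle\xi,v\rangle\le2\langle\xi,v\rangle-\|\xi\|^2<\mu\|v\|^2/4.$$
Since $i$ remains in $S$, we have $\|v/2-(\xi-\xi')\|\le(1-\mu)\|v\|/2$. By the Cauchy–Schwarz inequality, $\langle\xi-\xi',v\rangle\ge\mu\|v\|^2/2$. Therefore $-\langle\xi',v\rangle>\mu\|v\|^2/4$. The distance from $y$ to the half-space of the new record is thus
$$\frac{\|\xi'\|^2-\langle\xi',v\rangle/2}{\|\xi'\|}\ge\|\xi'\|+\frac{\mu\|v\|^2}{8\|\xi'\|}\ge\sqrt{\mu/2}\,\|v\|.$$
The distance to $y$ does not increase along the run, so $\|v\|\ge\|b-y\|$. The new projection $y'$ lies in the old set $K$. Hence
$$\|b-y'\|^2\ge\|b-y\|^2+\|y-y'\|^2\ge(1+\mu/2)\|b-y\|^2.$$
The distance from $b$ to $K$ never exceeds $\|b-p\|$. This proves termination and the bound on the number of rounds.

If $|S|>2P$ at the end, more than $|S|/2$ indices have no slow record. Each of them has $r$ records in the run. By Lemma 3,
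$$D_1^2\le e^{-\mu r|S|/(8P)}\|a-y\|^2\le e^{-\mu r|S|/(8P)}(D_1+\|a-b\|)^2.$$
Taking logarithms gives $\mu r|S|/(16P)\le\|a-b\|/D_1$, which is (9). □

**Algorithm 2.**

**Step 1.** Probe at $x_0$ and fix $R=\operatorname{dist}(x_0,K)$. If $R=0$, return $x_0$. Make a run with $J=\{1,\dots,N\}$ from $x_0$, and call it the current run.

**Step 2.** Let $(J,a,b)$ be the current run and $B$ its value. If $|S|\le2P$, go to Step 6. Otherwise, if $B\le\varepsilon R/(100M)$, go to Step 5. Otherwise, go to Step 3 if $|S|>|J|/2$, and to Step 4 if not.

**Step 3.** Make a run with $J$ from $b$, and make it current. Go to Step 2.

**Step 4.** Put $J'=S$ and make a *trial* run $(J',b,b')$. If $\|b-b'\|\le128PB/|J'|$, make it current. Otherwise, purge the current run. Go to Step 2.

**Step 5.** Probe at $b$. If $b\in K$, return $b$. Otherwise, purge the current run, and return $b$ if $|S|>2P$.

**Step 6.** Make $\lceil32L\rceil$ farthest steps with $S$ from $x_0$, and return the result.

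**Proof of the upper bound in Theorem 2.** Put $d=\|x_0-p\|$. By (8), $R\le d\le6MR$. Every endpoint $b$ of a run satisfies $\|b-p\|\le d$.

We first check the output. If Step 1 returns, or Step 5 returns before its purge, the output is $p$ by (8). If Step 5 returns after its purge, then (8) and (9) give
$$\|b-p\|\le6MD_1\le96MB\le\varepsilon d.$$
Step 6 is correct by Lemma 2 and takes $O(\kappa L)$ rounds.

Next we count the rounds of the purges. At most $M$ rounds in total remove $P$ or more indices, so we count only the others. By (7), a purge in Step 4 starts with $D_0>64PB/|J'|$. If it ends with $|S|>2P$, then (9) gives
$$1\le D_1/D_0\le|J'|/(2|S|).\tag{10}$$
The logarithms of these ratios telescope, so all such purges together take $O(\kappa\log M)$ rounds. At most one purge in Step 4 ends with $|S|\le2P$. For that purge, $D_0>64B/M$, $B>\varepsilon R/(100M)$ and $D_1\le6MR$, so $D_1/D_0\le10M^3/\varepsilon$. For the purge in Step 5, (8) gives $D_1/D_0\le6M$. Thus all purges take $O(M+\kappa\log M+\kappa L)$ rounds.

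It remains to count the runs. By Step 2 and (10), each trial set has at most half the size of the preceding trial set, or of the initial set. Hence there are at most $\log_2M$ trials. Call a run in Step 3 *successful* if $|S|>|J|/2$ still holds after it. There is at most one unsuccessful run for each $J$. The probes and the initial, trial and unsuccessful runs therefore take $O(M+\kappa\log(2M))$ rounds.

The initial value is at most $4Md\le24M^2R$. An accepted trial has value at most $(2|J'|/P)\|b-b'\|\le256B$. In Step 3, compare corresponding points of the old and new runs. The step with group $G$ multiplies their distance by at most $1-\mu|G\cap S|/P$, where $S$ is taken after the new run. Hence Step 3 never increases the value, and a successful run of $\tau=rg$ rounds multiplies it by at most
$$e^{-\mu r|S|/P}\le e^{-\tau/(8\kappa)}.$$
The loop continues only while $B>\varepsilon R/(100M)$. So the total length $\tau'$ of all successful runs but the last satisfies
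$$24M^2\cdot256^{\log_2M}e^{-\tau'/(8\kappa)}>\varepsilon/(100M).$$
Thus $\tau'=O(\kappa\log M+\kappa L)$. The last successful run takes $O(\kappa+M)$ rounds. □

### 3.3. The Lower Bounds

Let $H$ be infinite-dimensional and $x_0=0$. Fix a method that uses $n$ rounds and succeeds on the class under consideration.

In every family constructed below, each member is a quasi-contraction at $p$ with some factor less than one. Each residual $\|x-T_ix\|$ is then comparable to $\|x-p\|$, so Condition (A) holds.

The main construction gives all mappings the same linear part but different translations. One request then explores only one new direction, however it mixes the information obtained from different mappings.

**Lemma 7.** *Let $0<\rho\le1$, $\beta>0$ and $E=\sum_{k=1}^n\rho^{-2k}$, and let $e_0,\dots,e_N$ be orthonormal. There exist finite-dimensional subspaces $X\subset V$, a linear isometry $U:X\to V$ whose range is orthogonal to all $e_i$, and vectors $w_0,\dots,w_N\in V$ with the following properties. The space $V$ contains all $e_i$. If each request $(i,x)$ is answered by*
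$$A_ix=\rho Ux+\beta(e_0+e_i),$$
*then all requested points lie in $X$ and the output lies in $V$. Moreover,*
$$\langle w_j,e_i\rangle=\delta_{ij},\qquad\rho\langle w_j,Ux\rangle=\langle w_j,x\rangle\quad(x\in X),\tag{11}$$
$$\|w_0\|^2\le1+E,\qquad\sum_{j=1}^N\|w_j\|^2\le N+PE.\tag{12}$$

**Proof.** Start with $X=\{0\}$, $V=\operatorname{span}\{e_0,\dots,e_N\}$ and $w_j=e_j$. After $k$ rounds, we maintain (11) together with
$$\sum_{j=0}^N\langle w_j,v\rangle^2\le\rho^{-2k}\|v\|^2\qquad\text{for all }v\perp X.\tag{13}$$

In round $k+1$, let $X'$ be spanned by $X$ and the requested points. Let $v_1,\dots,v_s$ be an orthonormal basis of $X'\ominus X$, so that $s\le P$. Choose orthonormal vectors $v_1',\dots,v_s'$ orthogonal to $V+X'$, and set
$$Uv_l=v_l',\qquad w_j'=w_j+\rho^{-1}\sum_l\langle w_j,v_l\rangle v_l'.$$
Enlarge $V$ by $X'$ and the vectors $v_l'$. The extended $U$ is an isometry, the earlier answers are unchanged, and (11) holds for $X'$ and $w_j'$.

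To check (13), write a vector $v\perp X'$ as $v=\tilde v+\sum_lc_lv_l'$, with $\tilde v$ orthogonal to all $v_l'$. Then
$$\langle w_j',v\rangle=\Big\langle w_j,\ \tilde v+\rho^{-1}\sum_lc_lv_l\Big\rangle.$$
The last vector is orthogonal to $X$ and has norm at most $\rho^{-1}\|v\|$. This gives (13) for $k+1$.

The round increases $\|w_j\|^2$ by $\rho^{-2}\|\Pi_{X'\ominus X}w_j\|^2$. Applying (13) to each $v_l$ shows that the sum of these increases is at most $P\rho^{-2(k+1)}$. Applying (13) to $\Pi_{X'\ominus X}w_0$ shows that the increase for $j=0$ is at most $\rho^{-2(k+1)}$. Summing over the rounds gives (12). Finally, adjoin the output to $V$. □

Use Lemma 7 with $\beta=1/(4\sqrt{1+E})$. By (12), some $j\ge1$ has $\|w_j\|^2\le1+E/M$. Choose a unit vector $h\perp V$, and put
$$p=2\beta w_0+tw_j+h,\qquad\text{where }t=0\ \text{ or }\ t=t_*:=\frac1{2\sqrt{1+E/M}}.$$
Then $\|p\|^2\le2$ and the output $\hat x$ satisfies
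$$\|\hat x-p\|\ge1>\varepsilon\|p\|.$$
So the method fails on every family that has common fixed point $p$ and agrees with the answers. For $x\in X$ and $1\le i\le N$, (11) gives the identity
$$\|x-p\|^2-\|A_ix-p\|^2=(1-\rho^2)\|x\|^2+2\beta^2+2\beta t\,\delta_{ij}.\tag{14}$$

Put $c_1=10^{-6}$. If $1\le E\le c_1\min\{\kappa\sqrt M,\kappa^2\}$, then
$$(1+E)(1+E/M)\le2E+2E^2/M\le4c_1\kappa^2,$$
and consequently
$$2\beta t_*\ge48/\kappa.\tag{15}$$

We now extend the answers to the whole space, in two ways. For the second, Lemma 4 alone is not enough, since it need not preserve a quasi-contraction factor.

**Lemma 8.**

*(i) If $\rho<1$, each $A_i$ extends to an affine contraction $T_i$ of $H$ with $T_ip=p$. If $\rho^2=1-4/\kappa$, $t=t_*$ and (15) holds, then $T_j$ is a $q$-contraction.*

*(ii) Let $\rho=1$, let $\pi$ be the projection onto the ball of radius $2$ about $0$, and put $\Delta_i=2\beta^2+2\beta t\,\delta_{ij}$. There is a nonexpansive $(1-\Delta_i/48)$-quasi-contraction $T_i$ at $p$ such that $T_ix=A_i\pi x$ whenever $\pi x\in X$.*

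**Proof.** (i) Since $p\notin X$, we may define a linear operator $\Lambda_i$ by
$$\Lambda_ix=\rho Ux\quad(x\in X),\qquad\Lambda_ip=p-\beta(e_0+e_i),$$
and $\Lambda_i=0$ on $(X+\mathbb Rp)^\perp$. The mapping $T_ix=p+\Lambda_i(x-p)$ extends $A_i$ and fixes $p$. The multiples of the vectors $x-p$, $x\in X$, are dense in $X+\mathbb Rp$. Since $\|x-p\|^2\le2(\|x\|^2+2)$, identity (14) shows that $\|\Lambda_i\|<1$.

Under the additional assumptions, the right side of (14) for $i=j$ is at least
$$\frac4\kappa(\|x\|^2+2)\ge\frac2\kappa\|x-p\|^2.$$
Hence $\|\Lambda_j\|^2\le1-2/\kappa\le q^2$.

(ii) Write $\Delta=\Delta_i$, so that $0<\Delta<1$. Let $X_2=\{x\in X:\|x\|\le2\}$ and $p'=p+\Delta h/3$. For $x\in X_2$ we have $\langle p-A_ix,h\rangle=1$, and (14) gives
$$\|A_ix-p'\|^2=\|A_ix-p\|^2+\frac{2\Delta}3+\frac{\Delta^2}9\le\|x-p\|^2.$$
By Lemma 4, there is a nonexpansive $G:H\to H$ with $G=A_i$ on $X_2$ and $Gp=p'$. The set
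$$Z=\{y:\|y-p\|\le4\langle p-y,h\rangle\}$$
is a closed convex cone with vertex $p$. It contains $A_i(X_2)$, because $\|A_ix-p\|\le\|x-p\|\le4$ on $X_2$. Therefore $T_i=\Pi_ZG\pi$ is nonexpansive and has the required values.

Suppose that $T_ix\ne p$, and let $u$ be the unit vector along $T_ix-p$. Then $\langle h,u\rangle\le-1/4$. Since $Z$ is a cone with vertex $p$,
$$\|T_ix-p\|=\langle G\pi x-p,u\rangle=\langle G\pi x-p',u\rangle+\frac\Delta3\langle h,u\rangle\le\|\pi x-p\|-\frac\Delta{12}.$$
Finally, $\|\pi x-p\|\le\min\{4,\|x-p\|\}$. Thus the right side is at most $(1-\Delta/48)\|x-p\|$. □

**Proof of the lower bounds in Theorems 1 and 2.** We prove each term separately. The first two arguments use families in $\mathcal C$ and so apply to both theorems.

*The term $\kappa L$.* This is the classical argument for one contraction. After the requests of round $k$, choose a unit vector $a_k$ orthogonal to $a_1,\dots,a_{k-1}$ and to all points requested so far. Answer a request at $x$ by $a_1+q\sum_{l<k}\langle x,a_l\rangle a_{l+1}$. At the end, continue the orthonormal sequence orthogonally to all requested points and to the output. The answers agree with
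$$T_1x=\dots=T_Nx=a_1+q\sum_{l\ge1}\langle x,a_l\rangle a_{l+1}.$$
This affine $q$-contraction has the fixed point $p=\sum_lq^{l-1}a_l$, and the error is at least $q^n\|p\|$. Hence $n\ge\kappa L/2$.

*The term $M$.* Suppose that $n<M$. Use Lemma 7 with $\rho=1/2$, take $t=0$, and apply Lemma 8(i). Some index is never requested. Replace its mapping by the constant $p$. The resulting family belongs to $\mathcal C$, and the method fails on it. Hence $n\ge M\ge1$.

*The term $\kappa\sqrt M$ for $\mathcal Q$.* Suppose that $n\le c_1\min\{\kappa\sqrt M,\kappa^2\}$. Use Lemma 7 with $\rho=1$, replacing every requested point $x$ by $\pi x$. Then $E=n$, so (15) holds. With $t=t_*$, Lemma 8(ii) gives a family in $\mathcal Q$ on which the method fails. Therefore
$$n>c_1\min\{\kappa\sqrt M,\kappa^2\}.$$
If $M\le\kappa^2$, this is the desired bound. If $M>\kappa^2$, then $n\ge M>\kappa\sqrt M$.

*The term $\kappa\log M$ for $\mathcal C$.* If $\kappa<8$ or $M>\kappa^2$, the bound follows from $n\ge M$. Otherwise, use Lemma 7 with $\rho^2=1-4/\kappa$. Then $1\le E\le(\kappa/4)e^{8n/\kappa}$. If $E\le c_1\kappa\sqrt M$, then (15) and Lemma 8(i) give a family in $\mathcal C$ on which the method fails. Hence
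$$n>\frac\kappa8\log\big(4c_1\sqrt M\big).$$
Combined with $n\ge(\kappa/2)\log2$, this gives $n\gtrsim\kappa\log M$. □

## 4. Examples and Applications

### 4.1. The Farthest-Point Iteration

By Lemma 2 and the lower bound $n\ge\kappa L/2$, farthest-point selection has optimal order when $P=N$, provided that it compares the averaged powers $(I+T_i^{\lceil\kappa\rceil})/2$. The first and second powers used in (1) can lose a factor of order $\kappa$. We take $f=I$, as in the experiments of [1, Section 4.1].

**Proposition 1.** *Let $0\le\theta<1$ and $\kappa\ge6/(1-\theta)$. On $\mathbb R^2=\mathbb C$, put $T_1x=qx$ and $T_2x=e^{2\mathrm i/\kappa}x$. This pair belongs to $\mathcal C$, with $p=0$, and satisfies Condition (A). Run (1) with $f=I$, $u_0=u_1=1$, $0\le\theta_n\le\theta$, and any nonnegative weights with $\gamma_n>0$. Then $|u_{n+1}|\le\varepsilon$ implies*
$$n\ge(1-\theta)\kappa^2L/32.$$

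**Proof.** Both residuals are positive multiples of $|x|$, so Condition (A) holds. Write $s_{n,i}=\lambda_{n,i}v_n$ and $\varphi=2/\kappa$. We have
$$|1-\lambda_{n,1}|\le\frac{\gamma_n+2\zeta_n}\kappa<\gamma_n\sin\varphi+\zeta_n\sin2\varphi\le|1-\lambda_{n,2}|.$$
Thus $u_{n+1}=\lambda_{n,2}v_n$ for every $n$, and $|\lambda_{n,2}|\ge\cos2\varphi\ge1-8/\kappa^2$.

Put $\eta=16/((1-\theta)\kappa^2)\le(1-\theta)/2$. If $|u_n|\ge(1-\eta)|u_{n-1}|$, then
$$|v_n|\ge\Big(1-\frac{\theta\eta}{1-\eta}\Big)|u_n|\ge\Big(1-\frac{1+\theta}2\eta\Big)|u_n|.$$
Since $8/\kappa^2=(1-\theta)\eta/2$, it follows that $|u_{n+1}|\ge(1-\eta)|u_n|$. By induction, $|u_{n+1}|\ge(1-\eta)^n\ge e^{-2\eta n}$. □

### 4.2. Linear System Problems

Let $A$ be symmetric positive definite, with diagonal part $D$, and use the energy norm $\|\cdot\|_A$. For a splitting $Tx=x+W^{-1}(b-Ax)$ with solution $p$, we have
$$\|x-p\|_A^2-\|Tx-p\|_A^2=\langle(W+W^{\mathsf T}-A)(x-Tx),\,x-Tx\rangle.$$
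Hence Gauss–Seidel, SOR with $0<\omega<2$, and weighted Jacobi with $0<\omega\le2/\lambda_{\max}(D^{-1}A)$ are nonexpansive in this norm.

Take any $N$ such splittings, one of which has an iteration matrix of energy norm at most $1-1/\kappa$. With $P=1$, Algorithm 2 reduces the energy error by the factor $\varepsilon$ using
$$O\big(N+\kappa\log(N/\varepsilon)\big)$$
applications of the splittings in total. Here $\kappa$ refers to the one-step norm rather than the spectral radius. The cost of inner products and projections is not counted.

## 5. Conclusions

We determined, up to absolute constants, how closely a deterministic parallel method can follow the fastest member of a nonexpansive family in an infinite-dimensional Hilbert space. For quasi-contractions, a cost of order $\kappa\log(1/\varepsilon)$ is attainable exactly when $N/P$ is at most of order
$$\min\{\log^2(1/\varepsilon),\ \kappa\log(1/\varepsilon)\}.$$
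For contractions, the overhead $\kappa\sqrt{N/P}$ falls to $\kappa\log(N/P)$, and no further in the worst case. Condition (A) improves neither bound. We have not optimized the constants, and our lower bounds do not cover randomized methods.
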